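\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Assumption}{\underline{\bf Assumption}}
\newtheorem{Th}{\underline{\bf Theorem}}
\newtheorem{Cor}{\underline{\bf Corollary}}
\newtheorem{Prop}{\underline{\bf Proposition}}
\newtheorem{Lem}{\underline{\bf Lemma}}
\renewcommand{\theLem}{S\arabic{Lem}}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf Minimax Rates for the Index of a Quantile Single-Index Model
for Zero-Inflated Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how far root-$n$ estimation in the zero-inflated quantile single-index
model extends from continuous outcomes to counts. The positive counts are rounded
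values of a smooth abundance and spread over order $M$ integers, with $M$ above a
fixed constant. We assume covariates on a cube with a density bounded above and
below, a conditional density of the abundance bounded above and below, and a link
of smoothness above $3/2$ with positive slope at a known point. When the index has
two derivatives in the quantile level, the minimax rate for the subject-specific
index is $n^{-1/2}+(nM)^{-2/5}$. Root-$n$ estimation is thus possible exactly when
$M\gtrsim n^{1/4}$. If the index changes with the level at a speed bounded away
from zero, the minimax rate is $n^{-1/2}+(nM^2)^{-2/5}$, and the threshold falls
to $n^{1/8}$. This gain is unavailable when the model is assumed only at levels
within $1/(4M)$ of the target. We also treat smoother indices, and we determine
the transition between the two rates for a small speed $\lambda$ up to a factor
$\lambda^{-\epsilon}$. The minimax lower bounds hold even with a known linear link.
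\end{abstract}

\section{Introduction}

Microbiome studies record the abundance of each taxon as a read count. Many counts
are zero, and the positive ones may fill a few dozen integers for one taxon and
thousands for another. Two-part quantile regression handles such data without a
parametric family. \citet{ling} combined a logistic model for the zeros with linear
quantile regression for the positive part. \citet{wang} replaced the linear part by
a single-index model whose link and index both depend on the quantile level, which
they call ZIQSI. Building on \citet{ma}, their Theorem~1 gives root-$n$ asymptotic
normality for the index at the level relevant to a given subject.

That theorem assumes that the positive outcome has a Lipschitz density, whereas the
method is applied to counts. One expects rounding to be harmless when the counts
are large. We ask how large they must be, and what can be achieved when they are
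smaller.

Earlier work covers the two extremes. For a binary outcome, the maximum score
estimator \citep{manski} converges at the rate $n^{-1/3}$ \citep{kim}. Smoothing
gives $n^{-2/5}$ under two derivatives \citep{hor92}, which is optimal
\citep{hor93}. \citet{lee} extended maximum score to ordered categories, and
\citet{kordas} and \citet{volg} treated binary outcomes at many quantile levels. For
a continuous outcome, root-$n$ estimation is available by profiling \citep{ma} or
by integrating maximum score criteria over thresholds \citep{chen10}. In linear
quantile regression with a continuous outcome, combining levels reduces the
asymptotic variance and leaves the rate unchanged \citep{chen17}. Jittering
\citep{machado} gives root-$n$ estimators for counts, but it imposes the quantile
model on the jittered outcome, which is a different restriction. We know of no
minimax theory for the index at a given level when the number of count values grows.

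An example shows why the answer depends on more than the size of the counts. Let
the count be $\lceil MZ\rceil$, and suppose that over a range of levels $s$ the
quantile of $Z$ is $s+\kappa(x_1+\theta_sx_2)$. If $\theta_s$ is constant,
consecutive count values are exactly $1/M$ apart on the scale of levels, for every
subject. Now add to $\theta_s$ a small function of period $1/M$. All cumulative
probabilities of a subject in that range move by the same amount, so the
probabilities of the individual counts do not move. If instead $\theta_s$ has a
nonzero slope, the spacing depends on $x_2$, and no single period suits all
subjects. We then say that the index \emph{turns}.

We prove three results under the conditions of Section~\ref{sec:model}, described
here for an index with two derivatives. First, the minimax rate is
$n^{-1/2}+(nM)^{-2/5}$, so no method extends the root-$n$ rate of \citet{wang} to
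the whole class unless $M\gtrsim n^{1/4}$. Second, for a turning index the minimax
rate is $n^{-1/2}+(nM^2)^{-2/5}$. At $M=n^{1/8}$, outcomes rounded to a unit $1/M$
therefore determine the index to within $M^{-4}$. A turning speed of
$M^{-1+\delta}$, for any $\delta>0$, is enough for this. Third, the gain requires
the model to hold at levels of order one count away from the target. It cannot be
derived from the model at the fitted level alone.

Several ingredients come from elsewhere. Our basic score is a smoothed maximum
score correction in the spirit of \citet{hor92}, averaged over thresholds as in
\citet{lee} and \citet{chen10}. The preliminary fit uses a multiresolution residual
criterion \citep{davies}, and the unknown covariate density is handled by balancing
weights \citep{hirshberg}. The invisibility of periodic signals, and its removal by
several spacings, is familiar in boxcar deconvolution \citep{johnstone,decanditiis}.
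The new steps are the least favorable examples of Section~\ref{sec:ex} and the
transfer of weights between count values in Section~\ref{sec:weights}.

\section{Methods}

\subsection{Notations and model}\label{sec:model}

Let $\x=(x_1,v^\top)^\top\in\mathcal C=[-1,1]^p$, $p\ge2$, be the covariates, and
let $Z\ge0$ be an unobserved abundance. We observe independent copies of $(\x,Y)$,
where
\[
Y=\lceil MZ\rceil .
\]
The known number $M$ is the scale of the counts and may depend on the sample size.
Put $h=1/M$, and write $I(\cdot)$ for an indicator. The abundance follows the
two-part model
\begin{align}
{\rm logit}\,\pi(\x,\gamma)&=(1,\x^\top)\gamma,
 &\pi(\x,\gamma)&=P(Z>0\mid\x),\label{eq:logit}\\
Q(s,\x)&=G(s,x_1+v^\top\theta_s),
 &Q(s,\x)&=Q_Z(s\mid\x,Z>0).\label{eq:single}
\end{align}
The unit index is $\beta_s=(1,\theta_s^\top)^\top/(1+\|\theta_s\|^2)^{1/2}$. Since
$Q_Y(s\mid\x,Y>0)=\lceil MQ(s,\x)\rceil$, the count itself follows a two-part
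quantile single-index model with the same $\gamma$ and $\beta_s$.

Fix $\tau\in(0,1)$ and a subject $\x_0\in\mathcal C$. As in \citet{wang}, the target
is $\beta_{s_0}$, where
\[
s_0=\Gamma(\tau;\x_0,\gamma)=\max\{1-(1-\tau)/\pi(\x_0,\gamma),\,0\}.
\]
Fix a closed interval $\cI\subset(0,\tau)$ of positive length, exponents
$\alpha\ge2$ and $r>3/2$, and a constant $L$. Let $\cI_0$ consist of the points of
$\cI$ at distance at least $1/L$ from its endpoints. We write $\|\cdot\|_{C^a}$ for
the H\"older norm of order $a$. For integer $a$, it bounds the Lipschitz constant of
the derivatives of order $a-1$.

\begin{Assumption}\label{as:1}\leavevmode
\begin{itemize}
\item[(1.1)] The density $p_X$ of $\x$ satisfies $1/L\le p_X\le L$ on $\mathcal C$.
\item[(1.2)] $\|\gamma\|\le L$ and $s_0\in\cI_0$.
\item[(1.3)] $\|\theta\|_{C^\alpha([0,1])}\le L$ and
 $\|G\|_{C^r([0,1]\times\mathbb R)}\le L$.
\item[(1.4)] $Q(0,\x)=0$ and $\partial_sQ(s,\x)\ge1/L$ on $[0,1]\times\mathcal C$.
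\item[(1.5)] $\partial_uG(s,u)|_{u=0}\ge1/L$ for $s\in\cI$.
\end{itemize}
\end{Assumption}

Let $F(z\mid\x)=P(Z\le z\mid\x,Z>0)$, and denote the cumulative probability at
threshold $k$ by
\[
F_k(\x)=F(kh\mid\x)=P(Y\le k\mid\x,Y>0).
\]
By (1.3) and (1.4), $F$ is uniformly Lipschitz in $(z,\x)$, and there are constants
$0<f_-\le1\le f_+$ with
\begin{equation}\label{eq:dens}
f_-\le\partial_zF(z\mid\x)\le f_+\quad\text{whenever }0<F(z\mid\x)<1 .
\end{equation}

\subsection{Estimation}\label{sec:est}

We split the data in half. To lighten the notation, each half has $n$ observations
in the description and analysis of the estimator; this affects only constants. There
we also replace $r$ by $\min(r,2)$. Put $D_i=I(Y_i>0)$ and
$\rho=(\log n/n)^{r/(2r+1)}$.

From the first half, compute the logistic maximum likelihood estimator $\hat\gamma$
over $\|\gamma\|\le L$, and set $\hat s=\Gamma(\tau;\x_0,\hat\gamma)$. Next, take a
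finite set of pairs $(G,\theta)$ from the class under study whose distribution
functions form an $n^{-1}$-net of that class in the supremum norm. Such a set exists
by the Arzel\`a--Ascoli theorem. The preliminary fit $(\tilde G,\tilde\theta)$ is a
member of this set that minimizes
\begin{equation}\label{eq:pilot}
\max_{1\le k\le LM}\ \sup_{S\in\mathcal S}\
\frac{\left|\sum_iD_iI(\x_i\in S)\{I(Y_i\le k)-\tilde F_k(\x_i)\}\right|}
{(n_S+1)^{1/2}} .
\end{equation}
Here $\mathcal S$ is the class of intersections of $2p$ closed half-spaces,
$n_S=\sum_iD_iI(\x_i\in S)$, and a tilde marks quantities computed from
$(\tilde G,\tilde\theta)$.

Let $\eta\le\eta_1$ be the small constants of Lemma~\ref{lem:geo}, and put
\[
V=[-\eta,\eta]^{p-1},\qquad \cU=[-\eta_1,\eta_1]^p,\qquad
B=[\hat s-\eta,\hat s+\eta]\times V .
\]
If $\hat s$ is farther than $\eta$ from $\cI_0$, return any fixed unit vector.
Otherwise, call a threshold $k$ \emph{central} if $|\tilde F_k(0)-\hat s|\le\eta$.
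For central $k$, Lemma~\ref{lem:geo} shows that
\[
\cU_k=\{\x\in\cU: v\in V,\ |\tilde F_k(\x)-\hat s|\le\eta\}
\]
is parametrized by $(s,v)\in B$ through $s=\tilde F_k(\x)$, or equivalently through
\begin{equation}\label{eq:chart}
x_1=\tilde T_k(s,v)=\tilde b_k(s)-v^\top\tilde\theta_s,
\qquad \tilde G\{s,\tilde b_k(s)\}=kh .
\end{equation}
In particular, the level sets of $\tilde F_k$ in $\cU_k$ are pieces of hyperplanes.

Section~\ref{sec:weights} constructs, for each central $k$, a weight function
$W_k:\mathcal C\to\mathbb R^{p-1}$ that vanishes off $\cU_k$. Define the score
\[
\Psi(\x,y)=\sum_kW_k(\x)\,\xi_k,\qquad \xi_k=I(y\le k)-\tilde F_k(\x).
\]
Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of
orders $1,\dots,\lceil\alpha\rceil-1$, and let $K_w(t)=K(t/w)/w$. Using the second
half of the data, we set
\begin{equation}\label{eq:est}
\hat\theta=\int K_w(s-\hat s)\,\tilde\theta_s\,ds
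+\frac1n\sum_{i=1}^n\hat\omega_iD_i\Psi(\x_i,Y_i),
\qquad
\hat\beta=\frac{(1,\hat\theta^\top)^\top}{(1+\|\hat\theta\|^2)^{1/2}} .
\end{equation}

The numbers $\hat\omega_i$ stand in for
$\omega_i^*=1/\{\pi(\x_i,\gamma)p_X(\x_i)\}$, which is at most a known constant
$\bar\omega$. Divide $[\hat s-\eta,\hat s+\eta]$ into $\lceil1/\rho\rceil$ equal
intervals $E_t$, and define the matrices
\[
\varphi_{kt}(\x)=|\partial_1\tilde F_k(\x)|\,I\{\tilde F_k(\x)\in E_t\}\,
W_k(\x)\,(1,v^\top),
\]
where $\partial_1=\partial/\partial x_1$. We take $\hat\omega$ to be the minimizer
of least norm, over $[0,\bar\omega]^n$, of the convex function
\begin{equation}\label{eq:bal}
\mathcal B(\omega)=\sum_{k,t}\left\|\frac1n\sum_{i=1}^n\omega_iD_i
\varphi_{kt}(\x_i)-\int\varphi_{kt}(\x)\,d\x\right\| .
\end{equation}

\subsection{Construction of the Weight Functions}\label{sec:weights}

Let $\cK=\{k:|\tilde F_k(0)-\hat s|\le\eta/2\}$. For $k\in\cK$, start from
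\begin{equation}\label{eq:W0}
W_{k,0}(\x)=-\frac{K_w\{\tilde F_k(\x)-\hat s\}\,v}
{|\cK|\int_Vv_1^2\,dv}\;I(\x\in\cU_k),
\end{equation}
where $v_1$ is the first coordinate of $v$. The term $W_{k,0}\xi_k$ measures the
tilt between the true and fitted level sets at threshold $k$.

For a turning index we add terms that have mean zero to first order. For a central
$l$ and a bounded function $W$ that vanishes off $\cU_l$, define $\Pi_lW$ as
follows. On each level set of $\tilde F_l$ in $\cU_l$, regard $W$ as a function of
$v\in V$ and replace it by its $L^2(V)$ projection on the affine functions. Off
$\cU_l$, set $\Pi_lW=0$. Given integer lags $0=m_0<m_1\le\dots\le m_q$, let
\[
W_{k,j}=\Pi_{k+m_j}W_{k,j-1},\qquad j=1,\dots,q,
\]
and put
\begin{align}
\Psi&=\sum_{k\in\cK}\Big\{W_{k,0}\,\xi_k
 +\sum_{j=1}^q(W_{k,j}-W_{k,j-1})\,\xi_{k+m_j}\Big\}\label{eq:psi1}\\
&=\sum_{k\in\cK}\Big\{\sum_{j=1}^qW_{k,j-1}\,(\xi_{k+m_{j-1}}-\xi_{k+m_j})
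 +W_{k,q}\,\xi_{k+m_q}\Big\}.\label{eq:psi2}
\end{align}
The function $W_k$ of Section~\ref{sec:est} is the total coefficient of $\xi_k$.

The two expressions serve different purposes. In eq \eqref{eq:psi1}, the added
weights are orthogonal to affine functions on each level set, so they do not respond
to a shift or tilt of that set. Eq \eqref{eq:psi2} explains the variance. Take
$q=m_1=1$. The large weight $W_{k,0}$ now multiplies the centered indicator of the
single value $Y=k+1$, whose variance is of order $1/M$. The remaining weight
$W_{k,1}$ is small, because the level sets of threshold $k+1$ cross the thin support
of $W_{k,0}$ at an angle.

\subsection{Assumptions for asymptotic properties}

Let $\cP$ be the class of distributions satisfying eqs
\eqref{eq:logit}--\eqref{eq:single} and Assumption~\ref{as:1}. For
$\lambda\in(0,1]$, let $\cP_\lambda\subset\cP$ be the subclass that also satisfies
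the following condition.

\begin{Assumption}\label{as:2}
For all $s,t\in\cI$,\quad
$\lambda|s-t|/L\le\|\theta_s-\theta_t\|\le L\lambda|s-t|$.
\end{Assumption}

Any fixed index with a nonzero derivative at $s_0$ satisfies Assumption~\ref{as:2}
with $\lambda=1$, a short interval $\cI$ and a large $L$. The parameters $\gamma$,
$G$, $\theta$ and $p_X$ are all unknown. The density $p_X$ need not be continuous,
and the link need not be monotone.

Assumption~\ref{as:1} differs from the conditions of \citet{wang}. We ask for a
joint covariate density, joint smoothness of $G$, and a positive slope at a known
point. The case $\alpha=2$ is the counterpart of their Lipschitz condition on the
density. Indeed, for a density bounded above and below, that condition says that
$\partial_sQ$ is Lipschitz in $s$.

\subsection{Asymptotic properties for estimation}

For a class $\cP'$, define the minimax risk from $n$ observations by
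\[
R_{n,M}(\cP')=\inf_{\hat\beta}\sup_{P\in\cP'}\E_P\|\hat\beta-\beta_{s_0}\|,
\qquad\text{and put}\qquad \nu=\frac{\alpha}{2\alpha+1}.
\]
Throughout, $L$ is large enough in terms of $(p,\alpha,r,\tau,\cI)$. The positive
constants $M_0,c,C$ depend only on these quantities and $L$, and never on $n$, $M$
or $\lambda$.

\begin{Th}\label{thm:1}
For all $n\ge1$ and $M\ge M_0$,
\[
c\,\{n^{-1/2}+(nM)^{-\nu}\}\le R_{n,M}(\cP)\le C\,\{n^{-1/2}+(nM)^{-\nu}\}.
\]
\end{Th}

For bounded $M$ this is the rate of \citet{hor93}. Over the whole class, a count
with $M$ values is thus worth $M$ binary observations until the parametric rate is
reached. With a turning index it is worth $M^2$ of them.

\begin{Th}\label{thm:2}
Let $n\ge1$, $M\ge M_0$ and
$\min\{M^{-1},(nM)^{-1/(2\alpha+1)}\}\le\lambda\le1$. Then
\[
R_{n,M}(\cP_\lambda)\ge c\,\{n^{-1/2}+(nM^2)^{-\nu}+(nM\lambda)^{-1/2}\}.
\]
For every $\epsilon>0$ there is a constant $C_\epsilon$, free of $n$, $M$ and
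$\lambda$, such that
\[
R_{n,M}(\cP_\lambda)\le C_\epsilon\,
\{n^{-1/2}+(nM^2)^{-\nu}+\lambda^{-\epsilon}(nM\lambda)^{-1/2}\}.
\]
\end{Th}

At the smallest admissible $\lambda$, the lower bound is the rate of
Theorem~\ref{thm:1}. Theorem~\ref{thm:2} therefore covers the whole transition.
Taking $\epsilon=\delta/2$ gives the following corollary.

\begin{Cor}
Fix $\delta\in(0,1]$. Uniformly over $M\ge M_0$ and $M^{-1+\delta}\le\lambda\le1$,
\[
R_{n,M}(\cP_\lambda)\asymp n^{-1/2}+(nM^2)^{-\nu}.
\]
The root-$n$ rate is attainable over these classes if and only if
$M\gtrsim n^{1/(4\alpha)}$. It is attainable over $\cP$ if and only if
$M\gtrsim n^{1/(2\alpha)}$.
\end{Cor}

The profile method of \citet{wang} fits one level at a time. Our last result shows
that the model at the fitted level is not enough for the faster rate.

\begin{Th}\label{thm:3}
Let $M_0\le M\le n^{1/(2\alpha)}$. There are $P^{(0)}\in\cP_1$ and a two-part count
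distribution $P^{(1)}$ with the following properties.
\begin{itemize}
\item[(i)] $P^{(1)}$ satisfies eq \eqref{eq:logit} and Assumptions (1.1), (1.2) and
(1.4), and $\|Q\|_{C^\alpha([0,1]\times\mathcal C)}\le C$.
\item[(ii)] For $|s-s_0|\le1/(4M)$, the function $Q(s,\cdot)$ of $P^{(1)}$ coincides
with that of a member of $\cP_1$. In particular, $\beta_{s_0}$ is defined under
$P^{(1)}$.
\item[(iii)] Every estimator satisfies
$\max_{j=0,1}\E_{P^{(j)}}\|\hat\beta-\beta_{s_0}\|\ge c\,(nM)^{-\nu}$.
\end{itemize}
\end{Th}

The lower bounds are proved in Supplement S1 and the upper bounds in Supplement S2.

\subsection{Implementation Details}\label{sec:tune}

If $M>n^{1/(2\alpha)}$, first replace $Y$ by $\lceil Y/N\rceil=\lceil MZ/N\rceil$,
where $N=\lceil Mn^{-1/(2\alpha)}\rceil$. The new scale $M/N$ lies between
$n^{1/(2\alpha)}/2$ and $n^{1/(2\alpha)}$. We may therefore assume that
$M\le n^{1/(2\alpha)}$.

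For the class $\cP$, take $q=0$ and $w=(f_-/2)(nM)^{-1/(2\alpha+1)}$. For
$\cP_\lambda$, take
\[
w=\frac{f_-}{2}\max\{n^{-1/(2\alpha)},(nM^2)^{-1/(2\alpha+1)}\},\qquad
m_*=\Big\lfloor\min\Big(\frac1\lambda,\frac{\eta M}{2f_+}\Big)\Big\rfloor .
\]
If $w>\lambda hm_*$, take $q=0$. Otherwise take
\[
q=1+\lceil1/\epsilon\rceil,\qquad m_1=\lceil w/(\lambda h)\rceil,\qquad
m_j=\min\{m_*,\,m_1\lceil\lambda^{-\epsilon}\rceil^{j-1}\}.
\]
For $\lambda=1$ every lag equals one, so only the next count value is used. We
require $M_0\ge2f_+/\eta$. Then $m_*\ge1$, and in all cases
\begin{equation}\label{eq:w}
cn^{-1/4}\le w\le f_-h/2\le\eta .
\end{equation}

\section{Least Favorable Examples}\label{sec:ex}

\subsection{Settings}

Let $\x$ be uniform on $\mathcal C$, and let $s_0$ be the midpoint of $\cI$. Choose
an intercept-only logistic model with $\pi=(1-\tau)/(1-s_0)$, so that
$\Gamma(\tau;\x_0,\gamma)=s_0$. Fix an infinitely differentiable
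$\zeta:[0,1]\to[0,1]$ with $\zeta=1$ on $\cI$ and $\zeta(0)=\zeta(1)=0$. For
$\lambda\in[0,1]$ and a function $g$ with $|g|,|g'|\le1/2$, define
\begin{equation}\label{eq:family}
Q_g(s,\x)=s+\kappa\,\zeta(s)\big[x_1+v_1\{\lambda(s-s_0)+g(s)\}\big].
\end{equation}
The constant $\kappa\in(0,1/2]$ is so small that $1/2\le\partial_sQ_g\le3/2$ for all
such $\lambda$ and $g$. Let $P_g$ be the resulting law of $(\x,Y)$.

The link is $G(s,u)=s+\kappa\zeta(s)u$ on the relevant range $|u|\le3$, extended
smoothly and boundedly. If $\|g\|_{C^\alpha}\le1/2$, then $P_g\in\cP$. If in addition
$\lambda>0$ and $|g'|\le\lambda/2$, then $P_g\in\cP_\lambda$. The abundances in these
examples satisfy Assumptions (2.2)--(2.4), (3.1) and (3.3) of \citet{wang} on the
conditional distribution, with uniform constants. They also follow the linear model
of \citet{ling}.

\subsection{Results for the information in the counts}

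Under $P_0$, consecutive count values with levels in $\cI$ are
\[
h_v=h/(1+\kappa\lambda v_1)
\]
apart on the scale of levels. Note that $2h/3\le h_v\le2h$ and
$|h_v-h|\le\lambda h$. The next result says that the counts reveal $g$ only through
its increments over this distance. We allow $g=g_v$ to depend on $v$, as needed for
Theorem~\ref{thm:3}.

\begin{Prop}\label{prop:chi}
Let $M\ge M_0$. Suppose that each $g_v$ is supported in the middle half of $\cI$ and
that $|g_v|,|g_v'|\le1/2$. Then the chi-squared divergence satisfies
\[
\chi^2(P_g,P_0)\le CM^2\sup_v\int\{g_v(t+h_v)-g_v(t)\}^2\,dt .
\]
\end{Prop}

A single spike of width $w\le h$ and height $A$ has divergence at most of order
$M^2wA^2$. A slowly tapered comb of such spikes with period $h_v$ has divergence at
most of order $MwA^2$. With $A=w^\alpha$, setting these quantities equal to $1/n$
gives the rates $(nM^2)^{-\nu}$ and $(nM)^{-\nu}$. For $\lambda=0$ the comb stays
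within the model. For $\lambda=1$ its period depends on $v$, and it leaves the model.

\section{Discussion}

We have determined how large the counts must be for root-$n$ estimation of the ZIQSI
index, and the optimal rate below that size. The results do not conflict with
Theorem~1 of \citet{wang}, which concerns continuous outcomes. They show where its
rate can be extended to counts, and that variation of the index across levels widens
this range by a power of $n$.

Some questions remain open. First, the bounds in Theorem~\ref{thm:2} differ by
$\lambda^{-\epsilon}$ when the last term dominates, and we have not found the exact
order there. Second, our estimator is a theoretical construction. It searches a large
net and uses the constants of the class, including $\lambda$, and we report no
numerical study or limiting distribution. Third, the projection step uses continuous
covariates, so dummy variables need a separate analysis. Finally, we have treated the
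index only, and not the quantile curve or the average quantile effect.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of the lower bounds}

\subsection{Proof of Proposition \ref{prop:chi}}

Fix $\x$, and write $g=g_v$ and $\mu=\kappa v_1/(1+\kappa\lambda v_1)$, so that
$|\mu|\le1$. The map $t\mapsto t+\mu g(t)$ is increasing and is the identity outside
the middle half of $\cI$. Hence it maps $\cI$ onto itself. On $\cI$, the function
$Q_0(\cdot,\x)$ is affine with slope $1+\kappa\lambda v_1$. Therefore
\[
Q_g(t,\x)=Q_0\{t+\mu g(t),\x\},\qquad 0\le t\le1 .
\]
Let $t_k=P_g(Y\le k\mid\x,Y>0)$ for $0\le k\le\lceil M\rceil$. Under $P_0$, the same
probability is $t_k+\mu g(t_k)$. With $\Delta_k=g(t_k)-g(t_{k-1})$, the conditional
probability of $Y=k$ is thus $t_k-t_{k-1}$ under $P_g$ and
$t_k-t_{k-1}+\mu\Delta_k$ under $P_0$.

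Suppose that $\Delta_k\ne0$. Then $t_{k-1}$ or $t_k$ lies in the middle half of
$\cI$. Since $t_k-t_{k-1}\le2h$, both lie in $\cI$ once $M_0\ge8/|\cI|$. The
probability under $P_0$ is then exactly $h_v$, so that
$t_k=t_{k-1}+h_v-\mu\Delta_k$. As $|g'|\le1/2$,
\[
|\Delta_k|\le|g(t_{k-1}+h_v)-g(t_{k-1})|+|\Delta_k|/2 .
\]
The divergence given $\x$ and $Y>0$ is therefore
\[
\sum_k\frac{\mu^2\Delta_k^2}{h_v}
\le6M\sum_kI(t_{k-1}\in\cI)\{g(t_{k-1}+h_v)-g(t_{k-1})\}^2 .
\]
Now fix $v$ and $k$. When $t=t_{k-1}\in\cI$, the equation $Q_g(t,\x)=(k-1)h$
expresses $x_1$ as a strictly monotone function of $t$, with derivative at most
$3/(2\kappa)$ in modulus. Hence the integral of the $k$th summand over $x_1$ is at
most $C\int\{g(t+h_v)-g(t)\}^2dt$. There are $\lceil M\rceil$ summands, and the law
of $\{\x,I(Y>0)\}$ does not depend on $g$. The proposition follows. \qed

\subsection{Lower bounds in Theorems \ref{thm:1}--\ref{thm:3}}

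We use the two-point method \citep[Chapter~2]{tsybakov}. If
$\chi^2(P_g,P_0)\le1/(2n)$, the Kullback--Leibler divergence between the $n$-fold
products is at most $1/2$. By Pinsker's inequality, so is their total variation
distance. Under one of the two laws, every estimator then has risk at least a quarter
of the distance between the two indices, and hence at least $c|g(s_0)|$.

Below, $c_*>0$ is a small constant. In each case we show that
$\chi^2(P_g,P_0)\le Cc_*^2/n$, with $C$ free of $c_*$. Let $\phi$ be infinitely
differentiable and supported in $[-1/2,1/2]$, with $\phi(0)=1$. Put
$\psi(s)=\phi\{2(s-s_0)/|\cI|\}$.

\paragraph{The term $n^{-1/2}$.}
Take the constant function $g=c_*n^{-1/2}$ and any $\lambda\in[0,1]$. Under both
laws, the conditional density of the positive abundance is supported on $[0,1]$ and
is at least $2/3$ there. By the smoothness of eq \eqref{eq:family}, the two densities
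differ by at most $Cc_*n^{-1/2}$. Rounding cannot increase the divergence, so
$\chi^2\le Cc_*^2/n$.

If $M>n^{1/(2\alpha)}$, then $\lambda\ge1/M$ in Theorem~\ref{thm:2}, and all other
terms in the lower bounds are at most $n^{-1/2}$. From now on let
$M\le n^{1/(2\alpha)}$. Then
\[
w_1:=(nM)^{-1/(2\alpha+1)}\le h,
\]
and $\lambda\ge w_1$ in Theorem~\ref{thm:2}.

\paragraph{The term $(nM^2)^{-\nu}$.}
Take $w=(nM^2)^{-1/(2\alpha+1)}\le w_1$ and
$g(s)=c_*w^\alpha\phi\{(s-s_0)/w\}$. Then $\|g\|_{C^\alpha}\le Cc_*$ and
$|g'|\le Cc_*w\le\lambda/2$, so $P_g\in\cP_\lambda$. Proposition~\ref{prop:chi} gives
\[
\chi^2\le Cc_*^2M^2w^{2\alpha+1}=Cc_*^2/n,
\]
while $g(s_0)=c_*(nM^2)^{-\nu}$.

\paragraph{Combs.}
For $H\in[2h/3,2h]$, $w\le H$ and $A\le w^\alpha$, let
\begin{equation}\label{eq:comb}
g(s)=c_*A\,\psi(s)\sum_{j\in\mathbb Z}\phi\Big(\frac{s-s_0-jH}{w}\Big).
\end{equation}
The teeth do not overlap. Hence $g(s_0)=c_*A$, $\|g\|_{C^\alpha}\le Cc_*$ and
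$|g'|\le Cc_*A/w$. The sum over $j$ has period $H$, and within $[-2,2]$ it is nonzero
on a set of measure at most $CMw$. Since $\psi$ is Lipschitz,
\begin{equation}\label{eq:combint}
\int\{g(t+H)-g(t)\}^2dt\le Cc_*^2A^2h^2Mw,\qquad
\int g'^2\le Cc_*^2A^2M/w .
\end{equation}

\paragraph{The term $(nM\lambda)^{-1/2}$.}
This term exceeds $n^{-1/2}$ only if $\lambda<h$. In that case take $H=h$,
$w=\lambda$ and $A=(nM\lambda)^{-1/2}$. The condition $\lambda\ge w_1$ is exactly
$A\le w^\alpha$. Also $|g'|\le Cc_*\lambda^{\alpha-1}\le\lambda/2$, so
$P_g\in\cP_\lambda$. Since $|h_v-h|\le\lambda h$,
\[
\int\{g(t+h_v)-g(t+h)\}^2dt\le\lambda^2h^2\int g'^2 .
\]
Together with eq \eqref{eq:combint} and Proposition~\ref{prop:chi}, this gives
$\chi^2\le Cc_*^2A^2M\lambda=Cc_*^2/n$. The lower bound of Theorem~\ref{thm:2} is
proved.

\paragraph{The term $(nM)^{-\nu}$.}
Take $H=h_v$, $w=w_1/2$ and $A=w^\alpha$. By eq \eqref{eq:combint} and
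Proposition~\ref{prop:chi},
\[
\chi^2\le Cc_*^2Mw^{2\alpha+1}\le Cc_*^2/n,\qquad
g(s_0)=2^{-\alpha}c_*(nM)^{-\nu}.
\]
For $\lambda=0$ we have $h_v=h$, so $g$ is free of $v$ and $P_0,P_g\in\cP$. This
proves the lower bound of Theorem~\ref{thm:1}.

For $\lambda=1$, put $P^{(0)}=P_0$ and $P^{(1)}=P_g$. Only teeth with $|j|h\le C$
contribute to eq \eqref{eq:comb}. For those $j$, the derivatives of each fixed order
of $(s,v)\mapsto s-s_0-jh_v$ are uniformly bounded. The function
$w^\alpha\phi(\cdot/w)$ has bounded $C^\alpha$ norm, and the teeth do not overlap.
Hence $Q_g$ has bounded $C^\alpha$ norm in $(s,\x)$, which gives
Theorem~\ref{thm:3}(i). The teeth with $j\ne0$ stay at distance at least
$2h/3-h/4>h/4$ from $s_0$. Deleting them leaves a function that is free of $v$ and
defines a member of $\cP_1$. This gives (ii), and the last display gives (iii). \qed

\section{Proofs of the upper bounds}

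The loss is bounded, so we may assume that $n$ exceeds a constant. By
Section~\ref{sec:tune}, it suffices to prove Theorem~\ref{thm:1} for
$M\le n^{1/(2\alpha)}$. For larger $M$, Theorem~\ref{thm:2} then follows from
$\cP_\lambda\subset\cP$. We therefore assume $M_0\le M\le n^{1/(2\alpha)}$, and
recall that $3/2<r\le2$ in this section. When $q>0$, constants may depend on
$\epsilon$.

\subsection{Level sets and the preliminary fit}

\begin{Lem}\label{lem:geo}
There are constants $0<\eta\le\eta_1\le1$, with $\eta\le1/(4L)$, for which the
following holds. Suppose that $(G,\theta)$ satisfies (1.3)--(1.5), that $\bar s$ is
within $\eta$ of $\cI_0$, and that $|F_k(0)-\bar s|\le2\eta$.
\begin{itemize}
\item[(i)] On $\cU$ we have $F_k\in\cI$ and $c\le-\partial_1F_k\le C$. Also
$\|F_k\|_{C^r(\cU)}\le C$.
\item[(ii)] For $|s-\bar s|\le\eta$ and $v\in V$, the equation $F_k(x_1,v)=s$ has a
unique solution in $[-\eta_1,\eta_1]$. It is $T_k(s,v)=b_k(s)-v^\top\theta_s$, where
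$G\{s,b_k(s)\}=kh$ and $\|b_k\|_{C^r}\le C$.
\end{itemize}
\end{Lem}

\begin{proof}
By (1.3), $\|Q\|_{C^r}\le C$. Using (1.5), choose $\eta_1$ so that
$\partial_1Q\ge1/(2L)$ on $\cI\times\cU$ and $|F_k(\x)-F_k(0)|\le1/(4L)$ on $\cU$.
For $\x\in\cU$, the value $F_k(\x)$ is then within $3\eta+1/(4L)\le1/L$ of $\cI_0$,
so it lies in $\cI$. The implicit function theorem gives
$\nabla F_k(\x)=-(\nabla_{\x}Q/\partial_sQ)\{F_k(\x),\x\}$, and (i) follows.

For small $\eta$, part (i) shows that $x_1\mapsto F_k(x_1,0)$ has an inverse $b_k$ on
$[\bar s-\eta,\bar s+\eta]$, with $|b_k|\le C\eta$ and $\|b_k\|_{C^r}\le C$. By
definition, $G\{s,b_k(s)\}=kh$. After decreasing $\eta$, the point $(T_k(s,v),v)$
lies in $\cU$. Its index at level $s$ is $b_k(s)$, so $F_k=s$ there. Uniqueness
follows from (i).
\end{proof}

For central $k$, write $d_k=b_k-\tilde b_k$ and $e=\theta-\tilde\theta$, so that
$(T_k-\tilde T_k)(s,v)=d_k(s)-v^\top e(s)$.

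\begin{Lem}\label{lem:pilot}
We have $\E(\hat s-s_0)^2\le C/n$. Moreover, there is an event $\mathcal E$,
determined by the first half of the data and of probability at least $1-C/n$, on
which $|\hat s-s_0|\le\eta$ and the following hold for every central $k$.
\begin{itemize}
\item[(i)] $|F_k(0)-\hat s|\le2\eta$.
\item[(ii)] On $[\hat s-\eta,\hat s+\eta]$, $|d_k|+\|e\|\le C\rho$ and
$|d_k'|+\|e'\|\le C\rho^{1-1/r}$.
\item[(iii)] Uniformly over $\x\in\cU_k$, with $s=\tilde F_k(\x)$,
\[
F_k(\x)-\tilde F_k(\x)=|\partial_1\tilde F_k(\x)|\{d_k(s)-v^\top e(s)\}+O(n^{-1/2}).
\]
\end{itemize}
\end{Lem}

\begin{proof}
By Chebyshev's inequality, the sample Gram matrix of $(1,\x_i^\top)$ has smallest
eigenvalue at least $c$, except with probability $C/n$. The average logistic
log-likelihood is then strongly concave on $\|\gamma\|\le L$. Hence
$\|\hat\gamma-\gamma\|$ is at most $C$ times the norm of the average score at
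$\gamma$, whose second moment is $O(1/n)$. As $\Gamma$ is Lipschitz in $\gamma$ on
this ball, $\E(\hat s-s_0)^2\le C/n$, and $P(|\hat s-s_0|>\eta)\le C/n$.

The class $\mathcal S$ picks out at most $(n+1)^C$ subsets of $n$ points. Condition on
all $(\x_i,D_i)$ and apply Hoeffding's inequality to each subset and each
$k\le LM\le Ln$. With probability at least $1-1/n$, criterion \eqref{eq:pilot} is at
most $C(\log n)^{1/2}$ at the true distribution. Moving to the nearest point of the
net adds at most one. By the triangle inequality, for all $k\le LM$ and
$S\in\mathcal S$,
\begin{equation}\label{eq:disc}
\Big|\sum_iD_iI(\x_i\in S)(F_k-\tilde F_k)(\x_i)\Big|\le C\{(n_S+1)\log n\}^{1/2}.
\end{equation}
The Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{devroye} gives
\[
P\Big\{\sup_S|n_S/n-P(\x\in S,D=1)|>t\Big\}\le8(n+1)^Ce^{-nt^2/32}.
\]
Hence, with probability at least $1-1/n$, we have $n_S\ge cn|S|$ for every
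$S\in\mathcal S$ contained in $\mathcal C$ with volume $|S|\ge n^{-1/3}$. Let
$\mathcal E$ be the intersection of these two events with $\{|\hat s-s_0|\le\eta\}$.
On $\mathcal E$, eq \eqref{eq:disc} shows that for such $S$ and any $a>0$,
\begin{equation}\label{eq:test}
\text{if $F_k-\tilde F_k\ge a$ on $S$, or $F_k-\tilde F_k\le-a$ on $S$, then}\quad
a^2|S|\le C\log n/n .
\end{equation}
Central thresholds satisfy $1\le k\le LM$, so eq \eqref{eq:test} applies to them.

If $|F_k(0)-\tilde F_k(0)|>\eta$, Lipschitz continuity gives a cube of fixed size on
which the hypothesis of eq \eqref{eq:test} holds with $a=\eta/2$. This is impossible
for large $n$. Part (i) follows, and Lemma~\ref{lem:geo} applies with $\bar s=\hat s$
to both the truth and the fit.

Let $\Delta=\sup_B|T_k-\tilde T_k|\le2$. The difference is affine in $v$, so
$|d_k|+\|e\|\le C\Delta$. The $C^r$ norms of $d_k$ and $e$ are bounded. Taylor's
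formula with a step $c\Delta^{1/r}$ therefore gives
$|d_k'|+\|e'\|\le C\Delta^{1-1/r}$. It follows that $T_k-\tilde T_k$ has constant sign
and modulus at least $\Delta/2$ on a box inside $B$, of side $c\Delta^{1/r}$ in $s$
and side $c$ in each coordinate of $v$.

Let $S$ be the image of this box under $(s,v)\mapsto(T_k(s,v),v)$. It is the region
between two hyperplanes over a cube, so $S\in\mathcal S$ and
$|S|\ge c\Delta^{1/r}$. At the image $\x$ of $(s,v)$,
\[
F_k(\x)-\tilde F_k(\x)=\tilde F_k\{\tilde T_k(s,v),v\}-\tilde F_k\{T_k(s,v),v\}.
\]
By Lemma~\ref{lem:geo}(i), this has constant sign and modulus at least $c\Delta$. If
$\Delta\ge\rho$, then $|S|\ge cn^{-1/4}\ge n^{-1/3}$, and eq \eqref{eq:test} gives
$\Delta^{2+1/r}\le C\log n/n$. In either case $\Delta\le C\rho$, which proves (ii).

For (iii), let $\x=(\tilde T_k(s,v),v)$. Then $\tilde F_k(\x)=s=F_k\{T_k(s,v),v\}$, so
\[
F_k(\x)-\tilde F_k(\x)
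=-\partial_1F_k\{T_k(s,v),v\}\,(T_k-\tilde T_k)(s,v)+O(\rho^r).
\]
Now $\partial_1F_k\{T_k(s,v),v\}=1/\partial_sT_k(s,v)$ and
$\partial_1\tilde F_k(\x)=1/\partial_s\tilde T_k(s,v)$. By (ii), these differ by
$O(\rho^{1-1/r})$. Finally, $r>3/2$ gives
\begin{equation}\label{eq:rho}
\rho^r\le\rho^{2-1/r}=(\log n/n)^{(2r-1)/(2r+1)}\le Cn^{-1/2},
\end{equation}
and (iii) follows.
\end{proof}

\subsection{Size of the weight functions}

From now on we condition on the first half of the data and work on $\mathcal E$. Put
$\sigma_0=w$ and $\sigma_j=\lambda m_jh$ for $1\le j\le q$. The choices in
Section~\ref{sec:tune} give $\sigma_0\le\sigma_1\le\dots\le\sigma_q\le h$. By eq
\eqref{eq:dens} and $M\ge2f_+/\eta$, we have $|\cK|\asymp M$. For $k\in\cK$, the
thresholds $k+m_j$ are central, because $f_+m_jh\le\eta/2$. Define the slabs
\[
S_k(a)=\{\x\in\cU:v\in V,\ |x_1-\tilde T_k(\hat s,v)|\le a\}.
\]

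\begin{Lem}\label{lem:w}
For $k\in\cK$ and $1\le j\le q$, the function $W_{k,j-1}$ vanishes off $\cU_{k+m_j}$,
so $W_{k,j}$ is well defined. For $0\le j\le q$,
\begin{equation}\label{eq:Wsize}
\|W_{k,j}(\x)\|\le C\,\frac h{\sigma_j}\,I\{\x\in S_k(C\sigma_j)\}.
\end{equation}
At each $\x$, at most $C$ of the functions $W_{k,j}$ are nonzero.
\end{Lem}

\begin{proof}
We first show by induction that $W_{k,j}(\x)\ne0$ implies
\begin{equation}\label{eq:levels}
f_-m_jh-w\le\tilde F_{k+m_j}(\x)-\hat s\le f_+m_jh+w .
\end{equation}
For $j=0$ this follows from eq \eqref{eq:W0}. Assume it for $j-1$, and let
$W_{k,j-1}(\x)\ne0$. Raising the threshold from $k+m_{j-1}$ to $k+m_j$ increases the
level by at most $f_+(m_j-m_{j-1})h$. The level therefore stays below one, and by eq
\eqref{eq:dens} it increases by at least $f_-(m_j-m_{j-1})h$. So eq \eqref{eq:levels}
holds at $\x$. By eq \eqref{eq:w}, the level $s=\tilde F_{k+m_j}(\x)$ satisfies
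\begin{equation}\label{eq:gap}
f_-m_jh/2\le s-\hat s\le2f_+m_jh\le\eta .
\end{equation}
Thus $\x\in\cU_{k+m_j}$. The projection $W_{k,j}$ vanishes on every level set of
$\tilde F_{k+m_j}$ on which $W_{k,j-1}$ vanishes. This completes the induction.

For $j=0$, eq \eqref{eq:Wsize} follows from $|\cK|\asymp M$ and
Lemma~\ref{lem:geo}. Assume it for $j-1$. Consider a level set
$\tilde F_{k+m_j}=s$ on which $W_{k,j-1}$ is not identically zero. On this set,
\[
x_1-\tilde T_k(\hat s,v)=\tilde T_{k+m_j}(s,v)-\tilde T_k(\hat s,v)=:a(v)
\]
is affine in $v$, with gradient $\tilde\theta_{\hat s}-\tilde\theta_s$. The fit
satisfies Assumption~\ref{as:2}. By eq \eqref{eq:gap}, the norm of this gradient
therefore lies between $c\sigma_j$ and $C\sigma_j$.

The function $W_{k,j-1}$ is nonzero only where $|a(v)|\le C\sigma_{j-1}$. By the upper
bound on the gradient, $|a|\le C\sigma_j$ on all of $V$, which proves the claim about
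the support. By the lower bound, the set $\{v\in V:|a(v)|\le C\sigma_{j-1}\}$ has
measure at most $C\sigma_{j-1}/\sigma_j$. The $L^1(V)$ norm of $W_{k,j-1}$ on this
level set is therefore at most $Ch/\sigma_j$. Projection on the affine functions is
bounded from $L^1(V)$ to $L^\infty(V)$, so eq \eqref{eq:Wsize} holds for $j$. The
constants grow with $j$, but $q$ depends only on $\epsilon$.

Finally, $\tilde G\{\hat s,\tilde b_k(\hat s)\}=kh$ and (1.3) give
$|\tilde b_k(\hat s)-\tilde b_{k'}(\hat s)|\ge|k-k'|h/L$. Since $\sigma_j\le h$, each
point lies in at most $C$ of the slabs $S_k(C\sigma_j)$.
\end{proof}

Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the Lebesgue norms on $\mathcal C$.
Lemma~\ref{lem:w} gives $\|W_{k,j}\|_1\le Ch$ and
$\|W_{k,j}\|_2^2\le Ch^2/\sigma_j$. Consequently,
\begin{equation}\label{eq:norms}
\sum_k\|W_k\|_1\le C,\qquad \sum_k\|W_k\|_2\le Cw^{-1/2},\qquad
\sum_{k\in\cK}\|W_{k,j}\|_2^2\le Ch/\sigma_j .
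\end{equation}

\subsection{Upper bounds in Theorems \ref{thm:1} and \ref{thm:2}}

Let $U=n^{-1}\sum_i\hat\omega_iD_i\Psi(\x_i,Y_i)$ be the correction in eq
\eqref{eq:est}. Let $\bar U$ be its conditional mean given all $(\x_i,D_i)$. The
weights $\hat\omega_i$ are functions of these variables, so
\[
\bar U=\frac1n\sum_i\hat\omega_iD_i\sum_kW_k(\x_i)(F_k-\tilde F_k)(\x_i).
\]

\paragraph{Step 1: an exact identity.}
For central $k$ and a function $W$ that vanishes off $\cU_k$, let
\[
\Lambda_k(W)=\int_BW\{\tilde T_k(s,v),v\}\,\{d_k(s)-v^\top e(s)\}\,ds\,dv .
\]
The second factor is affine in $v$, so $\Lambda_k(\Pi_kW-W)=0$. Thus the terms with
$j\ge1$ in eq \eqref{eq:psi1} contribute nothing to $\sum_k\Lambda_k(W_k)$. Moreover,
$\int_Vv\,dv=0$, and $\int_Vvv^\top dv$ is $\int_Vv_1^2dv$ times the identity. By eq
\eqref{eq:W0},
\begin{equation}\label{eq:identity}
\sum_k\Lambda_k(W_k)=\sum_{k\in\cK}\Lambda_k(W_{k,0})
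=\int K_w(s-\hat s)\,e(s)\,ds .
\end{equation}

\paragraph{Step 2: the conditional mean.}
Let $z_{kt}$ be the value of $(d_k,-e^\top)^\top$ at the midpoint of $E_t$. By
Lemma~\ref{lem:pilot}(ii) and eq \eqref{eq:rho}, $\|z_{kt}\|\le C\rho$, and
$(d_k,-e^\top)^\top$ varies by at most $Cn^{-1/2}$ on $E_t$. By
Lemma~\ref{lem:pilot}(iii),
\[
W_k(\x)(F_k-\tilde F_k)(\x)=\sum_t\varphi_{kt}(\x)z_{kt}+O\{n^{-1/2}\|W_k(\x)\|\}.
\]
The change of variables $ds\,dv=|\partial_1\tilde F_k|\,d\x$ gives
\[
\sum_t\int\varphi_{kt}(\x)z_{kt}\,d\x=\Lambda_k(W_k)+O(n^{-1/2}\|W_k\|_1).
\]
Combining these with eqs \eqref{eq:bal}, \eqref{eq:norms} and \eqref{eq:identity},
\begin{equation}\label{eq:mean}
\Big\|\bar U-\int K_w(s-\hat s)e(s)\,ds\Big\|
\le C\rho\,\mathcal B(\hat\omega)
+\frac{C}{n^{1/2}}\Big\{1+\frac1n\sum_i\sum_k\|W_k(\x_i)\|\Big\}.
\end{equation}
The expression in braces has bounded expectation by eq \eqref{eq:norms}. The weights
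$\omega^*$ are feasible, and $\omega_i^*D_i\varphi_{kt}(\x_i)$ are independent with
mean $\int\varphi_{kt}$. By the Cauchy--Schwarz inequality over the
$\lceil1/\rho\rceil$ values of $t$,
\[
\E\,\mathcal B(\hat\omega)\le\E\,\mathcal B(\omega^*)
\le\frac{C}{n^{1/2}}\sum_{k,t}\|\varphi_{kt}\|_2
\le\frac{C}{(n\rho)^{1/2}}\sum_k\|W_k\|_2\le\frac{C}{(n\rho w)^{1/2}} .
\]
By eq \eqref{eq:w}, $\rho\le Cn^{-1/4}\le Cw$. The right side of eq \eqref{eq:mean}
therefore has expectation at most $Cn^{-1/2}$.

\paragraph{Step 3: the variance.}
Given $\x$ and $Y>0$, the variance of $\xi_{k+m_{j-1}}-\xi_{k+m_j}$ is at most
\[
P(k+m_{j-1}<Y\le k+m_j\mid\x,Y>0)\le f_+m_jh,
\]
and that of $\xi_{k+m_q}$ is at most one. By Lemma~\ref{lem:w}, at most $C$ terms of
eq \eqref{eq:psi2} are nonzero at each $\x$. Using conditional independence,
$\hat\omega_i\le\bar\omega$ and eq \eqref{eq:norms}, we obtain
\[
\E\|U-\bar U\|^2\le\frac{C\mathcal V}{n},\qquad
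\mathcal V=\sum_{j=1}^q\frac{m_jh^2}{\sigma_{j-1}}+\frac h{\sigma_q}.
\]

\paragraph{Step 4: conclusion.}
Since $\tilde\theta+e=\theta$, Steps 2 and 3 give
\[
\E\Big\|\hat\theta-\int K_w(s-\hat s)\,\theta_s\,ds\Big\|
\le C\Big(\frac{1+\mathcal V}{n}\Big)^{1/2}.
\]
By Taylor's formula and the moment conditions on $K$, the integral is within
$Cw^\alpha+C|\hat s-s_0|$ of $\theta_{s_0}$. The map from $\theta$ to $\beta$ is
Lipschitz, and the loss is at most two off $\mathcal E$. Averaging over the first half
of the data,
\begin{equation}\label{eq:final}
\E\|\hat\beta-\beta_{s_0}\|\le C\{n^{-1/2}+w^\alpha+(\mathcal V/n)^{1/2}\}.
\end{equation}

For $\cP$, we have $q=0$, $\mathcal V=h/w$ and $w\asymp(nM)^{-1/(2\alpha+1)}$. Eq
\eqref{eq:final} is then the upper bound of Theorem~\ref{thm:1}.

For $\cP_\lambda$, note that $1/(\lambda m_*)\le C(1+h/\lambda)$. If $q=0$, then
$\mathcal V=h/w\le1/(\lambda m_*)$. Otherwise $m_q=m_*$, and the terms of
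$\mathcal V$ satisfy
\[
\frac{m_1h^2}{w}\le\frac{h^2}{w}+\frac h\lambda,\qquad
\frac{m_jh^2}{\sigma_{j-1}}=\frac{m_j}{m_{j-1}}\,\frac h\lambda
\le2\lambda^{-\epsilon}\frac h\lambda\quad(j\ge2),\qquad
\frac h{\sigma_q}=\frac1{\lambda m_*}.
\]
In both cases, $\mathcal V\le C(1+h^2/w+\lambda^{-\epsilon}h/\lambda)$. The choice of
$w$ gives $w^\alpha\le n^{-1/2}+(nM^2)^{-\nu}$ and $h^2/(nw)\le C(nM^2)^{-2\nu}$.
Substituting into eq \eqref{eq:final} proves the upper bound of
Theorem~\ref{thm:2}. \qed

\end{document}
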